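# Optimal Generalization Bounds for Robust Metric Learning on Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Large Margin Nearest Neighbor (RLMNN) learns, from triplets, a linear map that sends $p$-dimensional subspaces of $\mathbb R^D$ to subspaces of $\mathbb R^d$. Its known generalization bound has leading term $\gamma G_*/(\lambda^2\sqrt n)$. Here $\lambda$ is the regularization parameter, $\gamma$ is of order $d^2$, and $G_*$ is unbounded over ill-conditioned maps. We prove a bound of order $p^{3/2}\sqrt{D/n}$ that holds for all maps at once. It contains no $\lambda$, $G_*$, $\gamma$ or $d$, and no logarithmic factor. For $d\ge2p$, $D\ge3p$ and $n\ge pD$, this rate is optimal in the worst case up to a factor $p^{o(1)}$, and up to a constant once $D\ge2^{p/2}$. We also give a bound free of $D$. Under Frobenius or trace norm regularization, it lowers the exponent of $G_*/\lambda^2$ from $1$ to $1/4$. The main tool is a packing bound for column spaces of affine matrix families that does not depend on the size of the matrices.

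## Introduction

Videos and image sets are often summarized by linear subspaces, that is, by points of a Grassmann manifold. Projection metric learning (Huang et al. 2015) applies a linear map to each subspace, orthonormalizes the image, and compares the resulting projectors. Luo et al. (2019) combined this construction with the triplet loss of LMNN (Weinberger and Saul 2009) and with robust entrywise weights. Their Theorem 1 bounds the generalization gap of the resulting method, RLMNN, with a leading term of order

$$\frac{\gamma\,G_*}{\lambda^2\sqrt n}.\tag{1}$$

Here $\gamma$ bounds the squared Frobenius norm of the weight matrices, and $G_*$ bounds the squared dual norm of differences of normalized samples.

Many guarantees for metric learning likewise rest on a norm constraint. This includes Rademacher bounds for pairs (Cao, Guo, and Ying 2016), for triplets (Mason, Jain, and Nowak 2017; Tatli et al. 2025), and for manifolds with a single chart (Aalto and Verma 2019). The stability bounds of Chen et al. (2023) for regularized triplet learning require convexity. The Grassmann loss is not convex. It is also unchanged when the map is rescaled, so a norm bound alone does not restrict it. In (1), the difficulty reappears in $G_*$, because the normalized samples depend on the learned map.

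Another line of work avoids norms. Alon et al. (2024) count sign patterns of polynomials and obtain triplet sample complexities proportional to the number of parameters of a Euclidean embedding. Arvanitakis et al. (2026) use a random projection to remove the embedding dimension when there is a margin. Lin, Mirrokni, and Woodruff (2026) combine random projection with pseudo-dimension to pack point-to-subspace distances. These results do not cover learned maps between Grassmann manifolds. In that setting there are $Dd$ parameters, the degrees of the relevant rational functions grow with $p$, and the robust weights are not rotation invariant.

**Our Contributions.** We analyze RLMNN with both the normalization and the weights treated as functions of the map.

- We prove the uniform bound $O(p^{3/2}\sqrt{D/n})$, together with a $D$-free bound that grows as the square root of a condition number (Theorem 1).
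- We show that the first bound is optimal up to a constant for large $D$, and up to $p^{o(1)}$ for all $D\ge3p$. The square root in the second bound is also optimal (Theorem 2).
- We prove a packing lemma for column spaces (Lemma 2) and a row merging lemma (Lemma 4). The first removes conditioning and logarithms from the analysis, and the second removes $d$.

## Notations

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{tr}$ for the Frobenius, operator and trace norms. Let $[x]_+=\max(x,0)$ and $[k]=\{1,\dots,k\}$. For a matrix $X$ of any rank, $\Pi(X)$ is the orthogonal projector onto its column space. Given $m$ inputs $z_1,\dots,z_m$ and independent uniform signs $\sigma_i$, put

$$\mathcal R_m(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(z_i).$$

The covering number of $\mathcal F$ at radius $u$ in the empirical $L_2$ norm is $\mathcal N(\mathcal F,u)$. The positive constants $C,c$ may change from line to line. They depend only on the quantities $\rho,\mu,v$ that define the loss. Probability spaces are assumed complete.

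## Backgrounds

### Grassmann Manifold

Let $1\le p\le d\le D$. A point of the Grassmann manifold $G(p;D)$ is represented by a matrix $H\in\mathbb R^{D\times p}$ with orthonormal columns. A matrix $P\in\mathbb R^{D\times d}$ sends it to the column space of $P^TH$. When $P^TH$ has rank $p$, write its QR decomposition as $P^TH=QR$ and set $\widetilde Z=HR^{-1}$. The normalized sample is

$$A_P(H)=\widetilde Z\widetilde Z^T=H(H^TPP^TH)^{-1}H^T,$$

and it satisfies $P^TA_P(H)P=\Pi(P^TH)$.

### Robust LMNN

**The dissimilarity.** For two inputs, Luo et al. (2019) form $G=A_P(H)-A_P(H')$ and $E=P^TGP$. They multiply each entry $e$ of $E$ by the weight $w(e)=(1+\exp(\eta e^2-\eta\varrho))^{-1/2}$, where $\eta,\varrho>0$, and take the squared Frobenius norm. With $\rho(e)=e^2w(e)^2$, the result is $\Delta_P(H,H')$, where

$$F(E)=\sum_{i,j}\rho(E_{ij}),\qquad \Delta(X,X')=F\big(\Pi(X)-\Pi(X')\big),\qquad \Delta_P(H,H')=\Delta(P^TH,P^TH').$$

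These formulas make sense for every $P$. We allow any even $C^4$ function $\rho\ge0$ with $\rho(0)=0<\rho(1)$. The choice $\rho(e)=e^2/2$ gives the squared embedding distance.

**The model.** Let $B_i=(H_i,y_i)$, $i\in[n]$, be i.i.d. labelled points of an input space $\mathcal A\subseteq G(p;D)$, with $n\ge3$. For $\mu,v>0$, the loss is

$$\Phi_P(B,B',B'')=1_{y=y'}\Big(\tfrac1v\Delta_P(H,H')+\mu\,1_{y\ne y''}\big[1+\Delta_P(H,H')-\Delta_P(H,H'')\big]_+\Big).$$

Let $\varepsilon_B(P)$ be its average over ordered triples of distinct sample indices, and let $\varepsilon(P)=\mathbb E\,\varepsilon_B(P)$. Given a matrix norm and a feasible region $\mathcal P$, RLMNN returns

$$\widehat P\in\operatorname*{argmin}_{P\in\mathcal P}\ \varepsilon_B(P)+\lambda\|P\|^2.\tag{2}$$

**A condition number.** If $P^TH$ has rank $p$ for all $H\in\mathcal A$, define

$$K(P)=\|P\|_F^2\sup_{H,H'\in\mathcal A}\|A_P(H)-A_P(H')\|_{op}.$$

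Otherwise put $K(P)=\infty$. Like the loss, $K(P)$ is unchanged by rescaling $P$.

## Generalization Bounds

We first state the known inequalities that we use. We then prove the packing and merging lemmas, deduce two Rademacher estimates, and combine them in Theorem 1.

**Lemma 1.**

(a) (McDiarmid 1989). Suppose that changing one of $n$ independent variables changes $f$ by at most $b$. Then $f\le\mathbb Ef+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

(b) (Dudley 1967). If all functions in $\mathcal F$ are bounded in absolute value by $b$, then $\mathcal R_m(\mathcal F)\le Cm^{-1/2}\int_0^b\sqrt{\ln\mathcal N(\mathcal F,u)}\,du$.

(c) (Maurer 2016). Let $\psi_i$ be real functions and $\phi_i$ Euclidean-valued functions on a common set, with $|\psi_i(s)-\psi_i(s')|\le L\|\phi_i(s)-\phi_i(s')\|$. For independent vectors $\xi_i$ of independent uniform signs,
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2L\,\mathbb E\sup_s\sum_i\langle\xi_i,\phi_i(s)\rangle.$$

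(d) (Krahmer, Mendelson, and Rauhut 2014, Theorem 3.5(a) and Eq. (2.1)). Let $\mathcal L$ be a set of matrices with Frobenius norms at most $a$, operator norms at most $b$, and operator norm covering numbers $\mathcal N_{op}(u)$. For a vector $\xi$ of independent uniform signs,
$$\mathbb E\sup_{L\in\mathcal L}\|L\xi\|\le C\Big(a+\int_0^b\sqrt{\ln\mathcal N_{op}(u)}\,du\Big).$$

The next lemma has the shape of the packing bound of Haussler (1995). Its proof uses linear independence, as in the zero-pattern bound of Rónyai, Babai, and Ganapathy (2001). It also counts derivatives at a general point, a device familiar from generalized Wronskians (Roth 1955) and from Ein, Küchle, and Lazarsfeld (1995).

**Lemma 2 (Packing of column spaces).** Let $z\mapsto X(z)$ be an affine map from $\mathbb R^N$ to real matrices with $R$ columns, and let $\theta>0$. Suppose that $z_1,\dots,z_M$ satisfy

$$\|\Pi(X(z_a))-\Pi(X(z_b))\|_F^2>\theta R\qquad(a\ne b).\tag{3}$$

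Then $M\le\lceil32/\theta\rceil^N$.

*Proof.* Append the rows $\tau I_R$ to $X$. The upper left block of the new projector is $X(X^TX+\tau^2I)^{-1}X^T$, which tends to $\Pi(X)$ as $\tau\to0$. So (3) persists for small $\tau>0$, and we may assume that $X(z)$ has rank $R$ for all $z$. Passing to a block diagonal matrix of copies of $X$ also preserves (3). Hence we may assume $Me^{-\theta R/300}<1$.

Put $t=\lceil32/\theta\rceil$ and $j=\lfloor R/t\rfloor$. Let $\Psi(z)$ be the exterior product of the columns of $X(z)$. This is a nonzero vector-valued polynomial of degree at most $R$. Let $\mathcal S$ be the span of its coefficient vectors, and put

$$\mathcal O(z)=\operatorname{span}\{\partial^\alpha\Psi(z):|\alpha|\le j\}\subseteq\mathcal S.$$

*Step 1: $\dim\mathcal O(z)\ge t^{-N}\dim\mathcal S$ on a dense set.* Order multi-indices by total degree and then lexicographically. Let $\Lambda$ be the set of $\alpha$ for which $\partial^\alpha\Psi$ is not a combination of the earlier derivatives over the field $\mathbb R(z)$ of rational functions. The derivatives indexed by $\Lambda$ form a basis, over this field, of the span of all derivatives. All $\alpha\in\Lambda$ have $|\alpha|\le R$.

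By Taylor's formula, the derivatives at any one point span $\mathcal S$. Evaluation cannot increase rank, so $|\Lambda|\ge\dim\mathcal S$.

If $\alpha\notin\Lambda$, differentiating the relation for $\partial^\alpha\Psi$ shows that $\alpha+e_i\notin\Lambda$. Thus $\Lambda$ is closed under decreasing coordinates. The coordinatewise map $\alpha\mapsto\lfloor\alpha/t\rfloor$ therefore sends $\Lambda$ into $\Lambda\cap\{|\alpha|\le j\}$, and it is at most $t^N$-to-one. The derivatives indexed by this intersection are independent over $\mathbb R$ outside the zero set of a nonzero minor. This proves the claim.

By continuity, we may move each $z_a$ into this dense set while keeping (3).

*Step 2: the spaces $\mathcal O(z_a)$ are almost orthogonal.* Write $\Pi_a=\Pi(X(z_a))$, $\Pi_a^\perp=I-\Pi_a$ and $S_a=I-\frac12\Pi_a^\perp$. The $R$-th exterior power is the orthogonal sum of the spaces

$$\textstyle\bigwedge^{R-i}(\operatorname{ran}\Pi_a)\otimes\bigwedge^i(\ker\Pi_a),$$

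and $\bigwedge^RS_a$ acts on the $i$-th space as $2^{-i}$. A derivative of order at most $j$ is a sum of exterior products in which at least $R-j$ columns are undifferentiated. Hence $\mathcal O(z_a)$ lies in the summands with $i\le j$. Every unit vector of $\mathcal O(z_a)$ is thus the image under $\bigwedge^RS_a$ of a vector of norm at most $2^j$. For unit vectors $\xi\in\mathcal O(z_a)$ and $\xi'\in\mathcal O(z_b)$, it follows that

$$|\langle\xi,\xi'\rangle|\le4^j\,\big\|{\textstyle\bigwedge^R}(S_aS_b)\big\|_{op}=4^js_1\cdots s_R,\tag{4}$$

where $s_1\ge s_2\ge\cdots$ are the singular values of $S_aS_b$.

For a unit vector $u$, the identity $u=S_bu+\frac12\Pi_b^\perp u$ gives $\|\Pi_a^\perp u\|^2\le2\|\Pi_a^\perp S_bu\|^2+\frac12\|\Pi_b^\perp u\|^2$. Therefore

$$\|S_aS_bu\|^2=1-\tfrac34\big(\|\Pi_b^\perp u\|^2+\|\Pi_a^\perp S_bu\|^2\big)\le1-\tfrac38\big(\|\Pi_a^\perp u\|^2+\|\Pi_b^\perp u\|^2\big).$$

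Sum this over the first $R$ right singular vectors, and let $\Theta$ be the projector onto their span. Since $\operatorname{tr}(\Pi_a^\perp\Theta)=\frac12\|\Pi_a-\Theta\|_F^2$, we obtain for $a\ne b$

$$\sum_{i\le R}s_i^2\le R-\tfrac3{16}\big(\|\Pi_a-\Theta\|_F^2+\|\Pi_b-\Theta\|_F^2\big)\le R\big(1-\tfrac{3\theta}{32}\big).$$

The arithmetic–geometric mean inequality gives $s_1\cdots s_R\le e^{-3\theta R/64}$. As $j\le\theta R/32$ and $\frac3{64}-\frac{\ln4}{32}>\frac1{300}$, the right side of (4) is at most $e^{-\theta R/300}<1/M$.

*Step 3: counting dimensions.* For $\xi_a\in\mathcal O(z_a)$, Step 2 gives $\|\sum_a\xi_a\|^2\ge M^{-1}\sum_a\|\xi_a\|^2$. So the spaces $\mathcal O(z_a)$ form a direct sum inside $\mathcal S$. By Step 1, $Mt^{-N}\dim\mathcal S\le\dim\mathcal S$. ∎

**Lemma 3.** Let $E,Y_1,\dots,Y_j$ be symmetric matrices of any common size, with $\|E\|_{op}\le1$ and $1\le j\le4$. The $j$-th derivative of $F$ satisfies

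$$|F^{(j)}(E)[Y_1,\dots,Y_j]|\le C\prod_i\|Y_i\|_{tr}.\tag{5}$$

If each of $E,E'$ is a difference of two projectors of rank at most $p$, then

$$0\le F(E)\le Cp,\qquad|F(E)-F(E')|\le C\sqrt p\,\|E-E'\|_F.\tag{6}$$

*Proof.* On $[-1,1]$ we have $\rho'(e)=\rho''(0)e+O(e^2)$. So the gradient of $F$ is $\rho''(0)E$ plus a symmetric matrix whose absolute row sums are at most $C\max_a\sum_bE_{ab}^2\le C$. The gradient therefore has operator norm at most $C$, which gives (5) for $j=1$. For $j\ge2$, the left side of (5) is at most $C\sum_{a,b}\prod_i|(Y_i)_{ab}|\le C\prod_i\|Y_i\|_F$.

A difference of two projectors of rank at most $p$ has operator norm at most $1$ and Frobenius norm at most $\sqrt{2p}$. The same holds along the segment from $E$ to $E'$. Now (6) follows from $\rho(e)\le Ce^2$ and $|\rho'(e)|\le C|e|$. ∎

A *random merge* of $k$ rows picks a uniformly random pair of rows and replaces it by one row, equal to their sum or their difference with equal probability. It is left multiplication by a random $(k-1)\times k$ matrix. Such signed sums come from CountSketch (Charikar, Chen, and Farach-Colton 2002). We need a bound on the bias of one merge.

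**Lemma 4 (Merging).** Let $k\ge2$, let $X,X'\in\mathbb R^{k\times p}$, and let $S$ be a random merge. Then

$$|\Delta(X,X')-\mathbb E\,\Delta(SX,SX')|\le\frac{Cp^2}{k(k-1)}.$$

*Proof.* Replace $X,X'$ by orthonormal bases $Q,Q'$ of their column spaces, with rows $q_i,q_i'$. A zero column space has zero projector throughout and can be ignored. Put $a_i=\|q_i\|^2+\|q_i'\|^2$, so that $\sum_ia_i\le2p$. It suffices to show that merging a fixed pair $\{i,j\}$ changes $\Delta$ by at most $Ca_ia_j$ after averaging over the sign.

The value of $\Delta$ is unchanged by simultaneous row permutations, row sign changes and insertions of zero rows. So we may assume $a_j\le a_i$. Obtain $Q_1(s,t)$ from $Q$ by replacing rows $i,j$ with $sq_i$ and $tq_j$. Obtain $Q_2(s,t)$ by replacing them with $sq_i+tq_j$ and $0$. Define $Q_1',Q_2'$ in the same way, and put

$$\psi(s,t)=\Delta(Q_2,Q_2')-\Delta(Q_1,Q_1'),\qquad\chi(s,t)=\tfrac12\big(\psi(s,t)+\psi(s,-t)\big).$$

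We must bound $\chi(1,1)$. By the invariances above, $\chi$ is even in each variable and vanishes on both axes.

*Case 1: $a_i\le1/100$.* On $[-1,1]^2$, each of the four matrices is within $0.4$ of $Q$ or $Q'$ in operator norm. Its singular values thus lie in $[0.6,1.4]$. Each matrix $Y$ among the four is affine in $(s,t)$. The derivatives $\partial_sY$ and $\partial_tY$ have rank at most one, and norms at most $\sqrt{a_i}$ and $\sqrt{a_j}$. Differentiating $\Pi(Y)=Y(Y^TY)^{-1}Y^T$ gives

$$\|\partial_s^\alpha\partial_t^\beta\Pi(Y)\|_{tr}\le Ca_i^{\alpha/2}a_j^{\beta/2}\qquad(1\le\alpha+\beta\le4).$$

By (5) and the chain rule, $|\partial_s^2\partial_t^2\chi|\le Ca_ia_j$. Taylor's formula in each variable gives

$$\chi(1,1)=\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_s^2\partial_t^2\chi\,ds\,dt,$$

and the required bound follows.

*Case 2: $a_j\le1/100<a_i$.* Keep $s=1$. The same argument in the variable $t$ gives $|\partial_t^2\chi(1,t)|\le Ca_j$. Hence $|\chi(1,1)|\le Ca_j\le100Ca_ia_j$.

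*Case 3: $a_j>1/100$.* The matrices $Q_1(1,\pm1)$ and $Q_2(1,\pm1)$ differ by a matrix of rank at most one. Their column spaces therefore share a subspace of codimension at most one in each, so their projectors differ by at most $2$ in trace norm. The same holds for $Q'$. By (5) with one derivative, $|\chi(1,1)|\le C\le10^4Ca_ia_j$. ∎

**Lemma 5.** Let $\mathcal F_k=\{\Delta_P:P\in\mathbb R^{D\times k}\}$. On any $m$ pairs of inputs, and for every $k$,

$$\mathcal R_m(\mathcal F_k)\le Cp^{3/2}\sqrt{D/m}.$$

*Proof.* We begin with a covering estimate. Fix matrices $S_1,\dots,S_q$ with $k$ columns, and put $\overline\Delta_P=q^{-1}\sum_l\Delta_{PS_l^T}$. Let $(H_i,H_i')$ be the given pairs. Let $X(P)$ be block diagonal with blocks $S_lP^TH_i$ and $S_lP^TH_i'$. It is linear in $Dk$ variables and has $R=2mqp$ columns. By (6) and Jensen's inequality,

$$\frac1m\sum_i(\overline\Delta_P-\overline\Delta_{P'})^2(H_i,H_i')\le\frac{Cp^2}R\,\|\Pi(X(P))-\Pi(X(P'))\|_F^2.$$

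A maximal separated set is a cover, so Lemma 2 yields

$$\ln\mathcal N(\{\overline\Delta_P\},u)\le Dk\ln\lceil Cp^2/u^2\rceil.\tag{7}$$

With the single matrix $S_1=I$, this applies to $\mathcal F_k$. By (6) and Lemma 1(b),

$$\mathcal R_m(\mathcal F_k)\le Cp\sqrt{Dk/m}.\tag{8}$$

Now let $k=2^jp$ with $j\ge1$. Let $S_1,\dots,S_q$ list the equally likely outcomes of $k/2$ successive independent merges, with multiplicity. Then $\overline\Delta_P$ lies in the convex hull of $\mathcal F_{k/2}$. By Lemma 4,

$$|\Delta_P-\overline\Delta_P|\le\sum_{i=k/2+1}^k\frac{Cp^2}{i(i-1)}=Cp\,2^{-j}.$$

Applying (7) to each of the two terms, the class $\{\Delta_P-\overline\Delta_P\}$ has entropy at most $2Dk\ln\lceil Cp^2/u^2\rceil$. Convex hulls do not increase $\mathcal R_m$. So Lemma 1(b), with $b=Cp2^{-j}$, gives

$$\mathcal R_m(\mathcal F_{2^jp})\le\mathcal R_m(\mathcal F_{2^{j-1}p})+C\,2^{-j/2}\sqrt{j+1}\;p^{3/2}\sqrt{D/m}.$$

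The increments are summable, and (8) bounds the initial term $\mathcal R_m(\mathcal F_p)$. Any other $k$ is handled by adding zero columns to $P$. ∎

**Lemma 6.** Let $1\le K<\infty$. On any $m$ pairs from $\mathcal A$,

$$\mathcal R_m(\{\Delta_P:K(P)\le K\})\le Cp\sqrt{(K+p)(d+p\ln2p)/m}.$$

*Proof.* Rescale each $P$ so that $\|P\|_F^2=K$. Fix $H_0\in\mathcal A$. Then $A_P(H)\preceq I+A_P(H_0)$ for all $H\in\mathcal A$. Put

$$T=(I+A_P(H_0))^{-1/2},\qquad Y_P(H)=P^TT^{-1}\,\Pi(TH).$$

We have $T=I+H_0JH_0^T$ for some $p\times p$ matrix $J$. Also $\|P^TT^{-1}\|_F^2=K+p$ and $\|T\widetilde Z\|_{op}\le1$.

Every vector in the column space of $TH$ has the form $u=T\widetilde Zx$. For such a vector, $Y_P(H)u=Qx$ has norm $\|x\|\ge\|u\|$. Thus $Y_P(H)$ has the same column space as $P^TH$, and its pseudoinverse has operator norm at most $1$.

Let $Y,Y'$ be two such matrices, with projectors $\Pi,\Pi'$. Then $(I-\Pi')\Pi=(I-\Pi')(Y-Y')Y^+$, and so

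$$\|\Pi-\Pi'\|_F^2=\|(I-\Pi')\Pi\|_F^2+\|(I-\Pi)\Pi'\|_F^2\le2\|Y-Y'\|_F^2.$$

List the members of the $m$ pairs as $H_1,\dots,H_{2m}$. Let $\Xi_i$ be independent $d\times D$ matrices of uniform signs. By (6), Lemma 1(c) and the Cauchy–Schwarz inequality,

$$m\,\mathcal R_m\le C\sqrt{p(K+p)}\;\mathbb E\sup_T\Big\|\sum_{i\le2m}\Xi_i\,\Pi(TH_i)\Big\|_F.$$

The linear map $L_T:(\Xi_i)_i\mapsto\sum_i\Xi_i\Pi(TH_i)$ has Frobenius norm $\sqrt{2mdp}$ and operator norm at most $\sqrt{2m}$. Moreover,

$$\|L_T-L_{T'}\|_{op}^2\le\sum_i\|\Pi(TH_i)-\Pi(T'H_i)\|_F^2.$$

The block diagonal matrix with blocks $TH_i$ is affine in $J$. Lemma 2 therefore gives $\mathcal N_{op}(u)\le\lceil64mp/u^2\rceil^{p^2}$. By Lemma 1(d), the expectation above is at most $C(\sqrt{mdp}+p\sqrt{m\ln2p})$, which proves the lemma. ∎

**Theorem 1.** Fix $K\in[1,\infty]$ and $0<\delta<1$, and let

$$V=\min\{\,pD,\ (K+p)(d+p\ln2p)\,\}.$$

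With probability at least $1-\delta$, every $P\in\mathbb R^{D\times d}$ with $K(P)\le K$ satisfies

$$|\varepsilon(P)-\varepsilon_B(P)|\le Cp\sqrt{\frac{V+\ln(2/\delta)}n}.\tag{9}$$

In particular, with probability at least $1-\delta$, for every norm, every $\lambda$ and every feasible region in (2),

$$\varepsilon(\widehat P)-\varepsilon_B(\widehat P)\le C\Big(p^{3/2}\sqrt{D/n}+p\sqrt{\ln(2/\delta)/n}\Big).\tag{10}$$

*Proof.* Let $m=\lfloor n/3\rfloor$. We use Hoeffding's (1963) representation of a U-statistic, as do Clémençon, Lugosi, and Vayatis (2008) and Luo et al. (2019). It writes $\varepsilon_B(P)$ as the average, over all permutations $\pi$ of $[n]$, of

$$\frac1m\sum_{i=1}^m\Phi_P(B_{\pi(i)},B_{\pi(m+i)},B_{\pi(2m+i)}).$$

Each of these is a mean of i.i.d. terms. Let all suprema range over $K(P)\le K$. Jensen's inequality and symmetrization give, for either sign,

$$\mathbb E\sup_P\pm\big(\varepsilon(P)-\varepsilon_B(P)\big)\le2\,\mathbb E\,\mathcal R_m(\{\Phi_P\}).$$

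The loss is a $C$-Lipschitz function of its two dissimilarities. By Lemma 1(c) and Lemmas 5 and 6, the right side is at most $Cp\sqrt{V/n}$.

By (6), $0\le\Phi_P\le Cp$. Changing one sample therefore changes either supremum by at most $Cp/n$. Lemma 1(a) and a union bound over the two signs give (9). Taking $K=\infty$ gives (10). ∎

**Remark 1.** To compare (9) with (1), let the norm in (2) be the Frobenius or trace norm. Any $P$ whose objective is at most that of the zero matrix has $\lambda\|P\|^2\le\mu$. If $G_*$ bounds the squared dual norms of the matrices $A_P(H)-A_P(H')$, then $K(P)\le\mu\sqrt{G_*}/\lambda$. The second term of $V$ thus gives a leading term of order

$$p\sqrt{\frac{d+p\ln2p}n}\,\Big(\sqrt p+\big(G_*/\lambda^2\big)^{1/4}\Big).$$

In (1), $G_*/\lambda^2$ appears to the first power. Its coefficient satisfies $\gamma\ge w(1)^2d^2$, since the entries of $E$ lie in $[-1,1]$.

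**Remark 2.** The proof is unchanged if $1_{y=y'}$ is replaced by any fixed measurable target neighbor relation on pairs. One may also replace the weights $w(E_{ij})$ by a fixed function of the pair, with entries in $[0,1]$. Then (6), (8) and Lemma 6 remain valid, so Theorem 1 holds with $dD$ in place of $pD$.

## Optimality of the Bounds

In this section we assume $2p\le d\le D$ and $3p\le D$. We show that maps between Grassmann manifolds can imitate a large family of binary classifiers whose two outputs are far apart.

**Definition 1.** An *$(M,r)$-switch* is a pair of rank $p$ projectors $\Pi_+,\Pi_-$ on $\mathbb R^d$ with $F(\Pi_+-\Pi_-)=2r\rho(1)$ and the following property. For every $\tau>0$ there are points $H_0$ and $H_{a,\sigma}$ of $G(p;D)$, for $a\in[M]$ and $\sigma=\pm1$, and matrices $P_x$, for $x\in\{\pm1\}^M$, such that

$$\|\Pi(P_x^TH_0)-\Pi_+\|_F<\tau,\qquad\|\Pi(P_x^TH_{a,\sigma})-\Pi_{\sigma x_a}\|_F<\tau.$$

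**Lemma 7.** Suppose that an $(M,r)$-switch exists, and fix $n\ge3$ and a norm. There are a distribution with two labels and a finite feasible region of full column rank matrices such that, for every $\lambda$, any solution of (2) satisfies

$$\mathbb E\big[\varepsilon(\widehat P)-\varepsilon_B(\widehat P)\big]\ge c\,r\min\{1,\sqrt{M/n}\}.$$

*Proof.* By discarding indices, we may assume $M\le n$. Take $\tau<1$, so that all the images in Definition 1 have rank $p$. Their projectors are then continuous at $P_x$. Perturb each $P_x$ slightly to give it full column rank, and rescale it to norm $1$. Let $\mathcal P$ consist of these matrices. The penalty is constant on $\mathcal P$, so $\widehat P$ minimizes $\varepsilon_B$.

Draw $H_0$ with probability $1/2$ and each $H_{a,\sigma}$ with probability $1/(4M)$. Draw the label independently and uniformly from two values. Put $c_x(H_0)=1$, $c_x(H_{a,\sigma})=\sigma x_a$ and $\Delta_0=2r\rho(1)$.

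Define $\varepsilon^\circ(x)$ and $\varepsilon_B^\circ(x)$ by using $\Delta_0\,1_{c_x(H)\ne c_x(H')}$ in place of $\Delta_{P_x}(H,H')$. By (6), they differ from the true risks by at most $C\sqrt p\,\tau$. The law of $(c_x(H),y)$ does not depend on $x$, so $\varepsilon^\circ$ is constant. Let $\mathbf 1$ be the all-ones vector. For any data-dependent $x^*$, it follows that

$$\mathbb E\big[\varepsilon(\widehat P)-\varepsilon_B(\widehat P)\big]\ge\mathbb E\big[\varepsilon_B^\circ(\mathbf 1)-\varepsilon_B^\circ(x^*)\big]-C\sqrt p\,\tau.\tag{11}$$

Average the hinge over the two orders of $H'$ and $H''$. The result is $1$ if $c_x(H')=c_x(H'')$, and $1+\frac12[\Delta_0-1]_+$ otherwise. Averaging over the labels therefore gives

$$\mathbb E[\varepsilon_B^\circ(x)\mid H_1,\dots,H_n]=\frac\mu4+\kappa\,\frac{n^2-\big(\sum_ic_x(H_i)\big)^2}{2n(n-1)},\qquad\kappa=\frac{\Delta_0}{2v}+\frac\mu8[\Delta_0-1]_+.$$

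The fraction multiplying $\kappa$ is the proportion of pairs on which $c_x$ differs. Note that $\kappa\ge cr$.

Let $n_0$ be the number of occurrences of $H_0$. Let $Z_a$ be the number of occurrences of $H_{a,1}$ minus that of $H_{a,-1}$. Then $\sum_ic_x(H_i)=n_0+\sum_ax_aZ_a$. Choose $x^*$ with $x_a^*Z_a=|Z_a|$. We have $\sum_a|Z_a|\ge|\sum_aZ_a|$, and $\mathbb E[n_0Z_a]=0$ by symmetry. So the expectation on the right of (11) is at least

$$\frac\kappa{n^2}\sum_a\mathbb E\big[n_0|Z_a|\big]=\frac{\kappa M}{2n}\,\mathbb E|Z|,$$

where $Z$ has the law of $Z_1$ for a sample of size $n-1$.

Now $\beta=\mathbb EZ^2=(n-1)/(2M)\ge1/3$, and $\mathbb EZ^4\le\beta+3\beta^2\le6\beta^2$. Hölder's inequality gives $\mathbb E|Z|\ge\beta^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{\beta/6}$. The right side of (11) is thus at least $cr\sqrt{M/n}$ when $\tau$ is small enough. ∎

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. The next construction stores a polynomial on each induced matching. It reads the values by evaluation, interpolation and a limit, as in approximate bilinear algorithms (Bini 1980).

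**Lemma 8.** Let $1\le r\le p/2$ be an integer. Consider a bipartite graph with at most $p/2$ left vertices and at most $D/2$ right vertices. Suppose its edges are partitioned into $h$ induced matchings, each with at least $2r-1$ edges. Then an $(hr,r)$-switch exists.

*Proof.* Index the signs by $a=(z,b)\in[h]\times[r]$. Given $x$, let $f_z$ be the polynomial of degree less than $r$ with $f_z(b)=x_{z,b}$ for all $b\in[r]$.

Since $p-r\ge p/2$ and $D-p-r\ge D/2$, we may view the edges as positions in a $(p-r)\times(D-p-r)$ matrix. Let $X_x$ have the entry $f_z(i)$ at the $i$-th edge of matching $z$, and zeros elsewhere. Because the matching is induced, the rows and columns of its first $2r-1$ edges form the submatrix $\operatorname{diag}(f_z(1),\dots,f_z(2r-1))$.

Fix $a=(z,b)$ and $\nu>0$. We define two linear maps that do not depend on $x$.

- The map $V_a$ takes $s=(s_0,\dots,s_{r-1})$ and forms the polynomial $g(\zeta)=\sum_is_i((\zeta-b)/\nu)^i$. It places $g(1),\dots,g(2r-1)$ in the coordinates given by these columns, and zeros elsewhere.
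- The map $U_a$ reads the coordinates given by these rows and interpolates them at $1,\dots,2r-1$ by a polynomial of degree at most $2r-2$. It returns the first $r$ coefficients in powers of $(\zeta-b)/\nu$.

Since $\deg(f_zg)\le2r-2$, the matrix $U_aX_xV_a$ represents multiplication by $f_z(b+\nu\xi)$ on polynomials in $\xi$ modulo $\xi^r$. Hence

$$U_aX_xV_a\to x_aI_r\qquad(\nu\to0).\tag{12}$$

Write $\mathbb R^D=\mathbb R^{D-p-r}\oplus\mathbb R^{p-r}\oplus\mathbb R^r\oplus\mathbb R^r$. For $\omega>0$, define

$$P_x^T(u,y,s,t)=\big(\omega(y-X_xu),\,s,\,t\big)\in\mathbb R^{p+r}\subseteq\mathbb R^d.$$

With $y$ and $s$ ranging freely, take the $p$-dimensional subspaces

$$H_0=\{(0,y,s,s)\},\qquad H_{a,\sigma}=\{(V_as,\,y,\,s,\,\sigma U_ay)\}.$$

Let $\Pi_\pm$ be the projector onto $\{(y,s,\pm s)\}$. The matrix $\Pi_+-\Pi_-$ has $2r$ entries equal to $1$ and all others zero, so $F(\Pi_+-\Pi_-)=2r\rho(1)$.

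The image of $H_0$ has projector $\Pi_+$. After the substitution $y=X_xV_as+y'/\omega$, the image of $H_{a,\sigma}$ is

$$\big\{(y',\,s,\,\sigma U_aX_xV_as+\sigma U_ay'/\omega)\big\}.$$

There are finitely many $x,a,\sigma$. By (12), taking $\nu$ small and then $\omega$ large brings all these projectors within $\tau$ of $\Pi_{\sigma x_a}$. ∎

**Theorem 2.** Let $2p\le d\le D$, $3p\le D$ and $n\ge3$, and fix a norm in (2). In each case below, there are a distribution and a feasible region such that, for every $\lambda$, the expected gap $\mathbb E[\varepsilon(\widehat P)-\varepsilon_B(\widehat P)]$ is at least the stated quantity.

(a) If $D\ge2^{p/2}$, it is at least $c\min\{p,\ p^{3/2}\sqrt{D/n}\}$.

(b) In general, it is at least $c\,e^{-C\sqrt{\ln p}}\min\{p,\ p^{3/2}\sqrt{D/n}\}$.

(c) If $4p\le K\le D$, it is at least $c\min\{p,\ \sqrt{pK/n}\}$. Here $\mathcal A$ is the support of the distribution, and every feasible $P$ has $K(P)\le K$.

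*Proof.* We start with a simple $(M,p)$-switch, available whenever $(2M+1)p\le D$. Let $H_0$ and the $H_{a,\sigma}$ be disjoint blocks of $p$ coordinates. Let $\Pi_\pm$ project onto two disjoint blocks of $p$ coordinates in $\mathbb R^d$. Let $P_x^T$ map each input block isometrically onto the required output block, and vanish on unused coordinates. On these inputs $A_{P_x}(H)=HH^T$, so $K(P_x)=(2M+1)p$.

For (c), take $M=\lfloor K/(2p)\rfloor-1\ge K/(6p)$. Then $K(P_x)<K$, and this survives the perturbation and rescaling in Lemma 7. That lemma gives (c). For $p=1$, the choice $M=\lfloor(D-1)/2\rfloor\ge D/4$ gives (a) and (b).

For (a) with $p\ge2$, we use the graph underlying the caching scheme of Maddah-Ali and Niesen (2014). The link between caching and induced matchings is described by Shanmugam, Tulino, and Dimakis (2017). Let $L=2\ell+1$ be the largest odd integer not exceeding $p/2$. The left vertices are $[L]$, the right vertices are the $(\ell+1)$-subsets of $[L]$, and edges record membership.

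For each $\ell$-subset $Z$, the edges $(i,Z\cup\{i\})$ with $i\notin Z$ form an induced matching of size $\ell+1$. These matchings partition the edges. Their number equals the number of right vertices, which is $\binom L\ell\le2^{L-1}\le D/2$.

Keep the left vertices, and repeat the right side as many times as fit in $D/2$ vertices. This gives $h\ge D/4$ induced matchings. Put $r=\lceil(\ell+1)/2\rceil$, so that $p/12\le r\le p/2$. Lemmas 8 and 7 now give (a).

For (b), the case $p\le5$ is covered by (a), since then $3p\ge2^{p/2}$. Otherwise let $q=\lfloor p/6\rfloor$. Behrend (1946) constructed a set $\Gamma\subseteq[q]$ with no nontrivial three-term arithmetic progression and with $|\Gamma|\ge cq\,e^{-C\sqrt{\ln q}}$.

Following Ruzsa and Szemerédi (1978), take left vertices $[2q]$, right vertices $[3q]$, and the edge-disjoint matchings $\{(z+g,z+2g):g\in\Gamma\}$ for $z\in[q]$. If $(z+g_1,z+2g_2)$ is an edge with $g_1,g_2\in\Gamma$, then $2g_2-g_1\in\Gamma$, which forces $g_1=g_2$. So each matching is induced.

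Repeating the right side gives $h\ge D/12$. Lemmas 8 and 7, with $r=\lceil|\Gamma|/2\rceil$, give (b). ∎

## Conclusions

For $2p\le d\le D$ and $D\ge\max\{3p,2^{p/2}\}$, the worst-case expected generalization gap of RLMNN is

$$\Theta\big(\min\{p,\ p^{3/2}\sqrt{D/n}\}\big).$$

The target dimension, the regularization parameter and the conditioning of the map do not enter this rate. When the condition number is at most $K$, there is also a $D$-free bound whose growth $\sqrt K$ cannot be improved.

The worst case here ranges over distributions and feasible regions, so a particular feasible region may admit a smaller bound. For $3p\le D<2^{p/2}$, a factor $e^{O(\sqrt{\ln p})}$ remains between our upper and lower bounds. We have not determined the best dependence on $p$ and $d$ in the $D$-free bound.
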